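\documentclass[english]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\FB{\mathrm{FB}}
\newcommand\KS{\mathrm{KS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short convergence proof for Scholtes-type relaxations of
or-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mehlitz proposed two smooth relaxations of or-constrained programs and showed
that limits of their KKT points are weakly stationary under a constraint
qualification of Mangasarian--Fromovitz type. We give a short proof which
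treats both relaxations at once. It rests on one closed system of equations and
inequalities in which the relaxation parameter does not occur. Every KKT point
of every relaxed problem solves this system exactly, and at feasible points of
the original problem, the system is the Fritz John form of weak stationarity.
The theorem thus follows from the compactness of a sphere. The same argument
yields the regularity of the relaxed problems.
\end{abstract}

\noindent\textbf{Keywords:} Fritz John conditions, Or-constraints,
Scholtes-type relaxation, Weak stationarity

\noindent\textbf{MSC:} 65K05, 90C30, 90C33

\section{Introduction}\label{sec:introduction}

We consider the mathematical program with or-constraints
\begin{equation}\label{eq:MPOC}\tag{MPOC}
  \begin{aligned}
    f(x)&\,\to\,\min&&\\
    g_i(x)&\,\leq\,0&\qquad&i\in\mathcal M\\
    h_j(x)&\,=\,0&&j\in\mathcal P\\
    G_l(x)\leq 0\ \lor\ H_l(x)&\,\leq\,0&&l\in\mathcal Q
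  \end{aligned}
\end{equation}
with finite index sets $\mathcal M,\mathcal P,\mathcal Q$ and continuously
differentiable data $f,g_i,h_j,G_l,H_l\colon\R^n\to\R$. We write $X$ for its
feasible set.

\citet{Mehlitz2019} replaces each or-constraint by a smooth inequality
depending on a parameter $t>0$, in the spirit of \citet{Scholtes2001}. The main
theorem of that paper says that a feasible limit of Karush--Kuhn--Tucker (KKT)
points of the relaxed problems is weakly stationary, provided the constraint
qualification MPOC-MFCQ holds there. It comes in two versions. Theorem~5.2
concerns the smoothed Fischer--Burmeister function. Theorem~5.5 concerns the
offset Kanzow--Schwartz function, and for its proof, the reader is referred to
the arguments of \citet{HoheiselKanzowSchwartz2013} and
\citet{KanzowMehlitzSteck2021} for complementarity and switching constraints.

These proofs sort the multipliers according to the index sets of the limit
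point and then study their asymptotics. The proof of Theorem~5.2 compares the
active sets along the sequence with those at the limit, determines the limits
of the partial derivatives of the relaxing function class by class, and
estimates their sum from below. It then passes to the limit twice, first to
show by contradiction that the multipliers are bounded, and then to obtain
stationarity. A comparison of index sets also underlies the recent analysis of
a related scheme in \citet[Theorem~3.1]{LaemmelShikhman2026}. Another general
route to results of this kind leads through Clarke's subdifferential and the
gradient consistency of smoothing functions, see
\citet{BurkeHoheiselKanzow2013} and \citet{XuYeZhang2014}.

Our proof needs no comparison of active sets, no limits of derivatives of the
relaxing function, no bound on KKT multipliers, and no subdifferentials. It
replaces them by one observation. In the KKT system of any of the relaxed
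problems, the coefficients $\mu_l$ and $\nu_l$ of $\nabla G_l(x)$ and
$\nabla H_l(x)$ satisfy
\[
  \mu_lG_l(x)=\nu_lH_l(x),\qquad \mu_lH_l(x)\geq0,\qquad \nu_lG_l(x)\geq0.
\]
These relations contain neither $t$ nor an index set, and they survive both
positive scaling and limits. At a point of $X$, they force the multipliers to
vanish exactly where weak stationarity requires it.

The other ingredients are classical. The zeros of the smoothed
Fischer--Burmeister function were described by \citet{Kanzow1996}, and the
formula for its gradient at a zero is known from \citet{SteinStill2003}.
Regarding the coefficients of $\nabla G_l(x)$ and $\nabla H_l(x)$ as new
multipliers is the standard device for Scholtes' scheme, see
\citet{Scholtes2001} and \citet{HoheiselKanzowSchwartz2013}. Normalizing the
multipliers together with the coefficient of the objective is familiar from the
proof of the Fritz John rule by \citet{McShane1973}, and Fritz John points
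arise as limits of a smoothing method in \citet{Stein2006}. Our contribution is
the use of the three relations above as a description of both the relaxed and
the limiting multipliers. The proofs below rely on none of the cited results.

Section~\ref{sec:notation} collects the definitions.
Section~\ref{sec:relaxation} contains the proof of the convergence theorem,
followed by an example and by the regularity of the relaxed problems. We finish
with some remarks in Section~\ref{sec:conclusions}.

\section{Notation and preliminaries}\label{sec:notation}

Inequalities between vectors are meant componentwise. Sums and conditions
indexed by $i$, $j$, and $l$ run over all of $\mathcal M$, $\mathcal P$, and
$\mathcal Q$, respectively.

\subsection{Preliminaries from nonlinear programming}

Let $x$ be feasible for the smooth problem of minimizing $f$ subject to
$g_i\leq0$ and $h_j=0$. A \emph{Fritz John multiplier} at $x$ is a nonzero
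vector $(\sigma,\lambda,\rho)$ such that
\[
  \sigma\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)+\sum_j\rho_j\nabla h_j(x)=0,
  \qquad \sigma,\lambda\geq0,\qquad \lambda_ig_i(x)=0.
\]
The point $x$ is a \emph{KKT point} if there is such a multiplier with
$\sigma=1$. The \emph{Mangasarian--Fromovitz constraint qualification} (MFCQ)
holds at $x$ if there is none with $\sigma=0$.

\subsection{Preliminaries from or-constrained programming}

For $x\in\R^n$ and $w=(\sigma,\lambda,\rho,\mu,\nu)$, consider the conditions
\begin{equation}\label{eq:Lagrange}
  \begin{gathered}
    \sigma\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)+\sum_j\rho_j\nabla h_j(x)
      +\sum_l\bigl(\mu_l\nabla G_l(x)+\nu_l\nabla H_l(x)\bigr)=0,\\
    \sigma,\lambda,\mu,\nu\geq0,\qquad \lambda_ig_i(x)=0
  \end{gathered}
\end{equation}
and
\begin{equation}\label{eq:support}
  \mu_l>0\ \Longrightarrow\ G_l(x)=0\leq H_l(x),\qquad
  \nu_l>0\ \Longrightarrow\ H_l(x)=0\leq G_l(x).
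\end{equation}

\begin{definition}\label{def:stationarity}
  Let $\bar x\in X$.
  \begin{enumerate}
    \item The point $\bar x$ is \emph{weakly stationary} (W-stationary) if
      \eqref{eq:Lagrange} and \eqref{eq:support} have a solution $w$ with
      $\sigma=1$ at $x=\bar x$.
    \item \emph{MPOC-MFCQ} holds at $\bar x$ if \eqref{eq:Lagrange} and
      \eqref{eq:support} have no solution $w\neq0$ with $\sigma=0$ at
      $x=\bar x$.
  \end{enumerate}
\end{definition}

These are the notions of \citet[Section~2.3.1]{Mehlitz2019}, with all
multipliers extended by zero. In the notation used there, the two conclusions
in \eqref{eq:support} read $l\in I^{0+}(x)\cup I^{00}(x)$ and
$l\in I^{+0}(x)\cup I^{00}(x)$.

\section{Relaxation of or-constraints}\label{sec:relaxation}

For $t>0$, let $\varphi^t$ be either the smoothed Fischer--Burmeister function
or the offset Kanzow--Schwartz function,
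\[
  \varphi^t_\FB(a,b):=a+b-\sqrt{a^2+b^2+2t},\qquad
  \varphi^t_\KS(a,b):=
  \begin{cases}
    ab-t&\text{if }a+b\geq0,\\
    -\tfrac12(a^2+b^2)-t&\text{if }a+b<0,
  \end{cases}
\]
cf.\ \citet{Kanzow1996} and \citet{KanzowSchwartz2013}. Both are continuously
differentiable, since the two pieces of $\varphi^t_\KS$ agree to first order on
the line $a+b=0$. The relaxed problem is
\begin{equation}\label{eq:relaxed}\tag{P$(\varphi^t)$}
  \begin{aligned}
    f(x)&\,\to\,\min&&\\
    g_i(x)&\,\leq\,0&\qquad&i\in\mathcal M\\
    h_j(x)&\,=\,0&&j\in\mathcal P\\
    \varphi^t(G_l(x),H_l(x))&\,\leq\,0&&l\in\mathcal Q.
  \end{aligned}
\end{equation}
We only need to know how $\varphi^t$ behaves at its zeros.

\begin{lemma}\label{lem:zeros}
  If $t>0$ and $\varphi^t(a,b)=0$, then $a,b>0$, and $\nabla\varphi^t(a,b)$ is
  a positive multiple of $(b,a)$.
\end{lemma}
\begin{proof}
  For $\varphi^t_\FB$, put $r:=\sqrt{a^2+b^2+2t}>\max\{a,b\}$. From $a+b=r$, we
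  get $a=r-b>0$ and $b=r-a>0$, and the gradient is $(r-a,r-b)/r=(b,a)/r$.
  A zero of $\varphi^t_\KS$ satisfies $a+b\geq0$ and $ab=t>0$. Hence $a,b>0$,
  and the gradient is $(b,a)$.
\end{proof}

\subsection{Convergence}

The following result contains Theorems~5.2 and~5.5 of \citet{Mehlitz2019},
where $t_k\to0$ is assumed in addition.

\begin{theorem}\label{thm:convergence}
  For $k\in\N$, let $t_k>0$ and let $x_k$ be a KKT point of
  \textup{P}$(\varphi^{t_k})$. If $x_k\to\bar x\in X$ and MPOC-MFCQ holds at
  $\bar x$, then $\bar x$ is W-stationary for \eqref{eq:MPOC}.
\end{theorem}
\begin{proof}
  \emph{Step 1.} Let $(\sigma,\lambda,\rho,\xi)$ be a Fritz John multiplier of
  P$(\varphi^{t_k})$ at $x=x_k$, where $\xi$ belongs to the relaxed
  or-constraints, and put
  \[
    (\mu_l,\nu_l):=\xi_l\,\nabla\varphi^{t_k}(G_l(x),H_l(x)).
  \]
  If $\xi_l=0$, this pair vanishes. If $\xi_l>0$, the $l$-th relaxed constraint
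  is active, so by Lemma~\ref{lem:zeros}, the pair is a positive multiple of
  $(H_l(x),G_l(x))>0$. Together with the chain rule, this shows that
  $w_k:=(\sigma,\lambda,\rho,\mu,\nu)$ is a nonzero solution of
  \eqref{eq:Lagrange} and
  \begin{equation}\label{eq:closed}
    \mu_lG_l(x)=\nu_lH_l(x),\qquad \mu_lH_l(x)\geq0,\qquad \nu_lG_l(x)\geq0.
  \end{equation}

  \emph{Step 2.} Conditions \eqref{eq:Lagrange} and \eqref{eq:closed} are
  positively homogeneous in $w$ and define a closed set of pairs $(x,w)$.
  Hence, an accumulation point $w\neq0$ of the unit vectors $w_k/\|w_k\|$
  satisfies them at $x=\bar x$. From now on, $\sigma,\lambda,\rho,\mu,\nu$
  denote the components of this $w$.

  \emph{Step 3.} Let $\mu_l>0$. By \eqref{eq:closed}, we have
  $H_l(\bar x)\geq0$ and $G_l(\bar x)=(\nu_l/\mu_l)H_l(\bar x)\geq0$. If
  $G_l(\bar x)$ were positive, then so would be $H_l(\bar x)$, contrary to
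  $\bar x\in X$. Thus $G_l(\bar x)=0$. The case $\nu_l>0$ is symmetric, so $w$
  satisfies \eqref{eq:support} at $\bar x$. Now MPOC-MFCQ gives $\sigma>0$, and
  $w/\sigma$ shows that $\bar x$ is W-stationary.
\end{proof}

We illustrate the argument with Example~5.3 of \citet{Mehlitz2019}, which was
given there to show that the conclusion is sharp.

\begin{example}\label{ex:sharpness}
  Minimize $\tfrac12(x_1-1)^2+\tfrac12(x_2-1)^2$ subject to
  $x_1\leq0\,\lor\,x_2\leq0$. For each $t\in[0,1]$, a solution of
  \eqref{eq:Lagrange} and \eqref{eq:closed} is given by
  \[
    x=(\sqrt t,\sqrt t),\qquad \sigma=1,\qquad \mu=\nu=1-\sqrt t.
  \]
  For $t>0$, it describes a KKT point of \eqref{eq:relaxed}. For $t=0$, it
  describes the W-stationary point $(0,0)$, whose multipliers $\mu=\nu=1$ are
  unique. In particular, the condition $\mu_l\nu_l=0$ of Mordukhovich
  stationarity cannot be added to the conclusion of
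  Theorem~\ref{thm:convergence}.
\end{example}

\subsection{Regularity of the relaxed problems}

Step~1 above applies to every Fritz John multiplier, including those with
$\sigma=0$. Therefore, the same proof yields Propositions~5.4 and~5.6 of
\citet{Mehlitz2019}, which are treated separately in that paper.

\begin{proposition}\label{prop:regularity}
  If MPOC-MFCQ holds at $\bar x\in X$, then $\bar x$ has a neighborhood $U$
  such that, for every $t>0$, problem \eqref{eq:relaxed} satisfies MFCQ at each
  of its feasible points in $U$.
\end{proposition}
\begin{proof}
  Otherwise, there are $t_k>0$ and $x_k\to\bar x$ such that P$(\varphi^{t_k})$
  has a Fritz John multiplier with $\sigma=0$ at $x_k$. Use these multipliers
  in the proof of Theorem~\ref{thm:convergence}. The vector $w$ from Step~2
  then has $\sigma=0$, whereas Step~3 gives $\sigma>0$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

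The two convergence theorems and the two regularity results for the direct
relaxation of \eqref{eq:MPOC} all follow from the closedness of the system
\eqref{eq:Lagrange}, \eqref{eq:closed}. The parameter $t$ has disappeared after
Step~1, so letting $t_k$ tend to zero only serves to make the limit point
feasible. The proof applies verbatim to any continuously differentiable
relaxing function with the property stated in Lemma~\ref{lem:zeros}.

For $\mathcal Q=\varnothing$, Theorem~\ref{thm:convergence} is the classical
fact that a limit of KKT points of a smooth program is a KKT point if MFCQ
holds there, and our argument becomes its usual proof by normalization. All
that the or-constraints and their relaxation add to that proof is
Lemma~\ref{lem:zeros}, the resulting relations \eqref{eq:closed}, and the sign
check in Step~3.

\end{document}
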